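# A Short Proof of Greedy Learning of Graphical Models with Small Girth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ray, Sanghavi and Shakkottai showed that three greedy algorithms based on conditional entropy recover the graph of a non-degenerate discrete Markov random field from logarithmically many samples. We derive their theorem from two observations. First, all three algorithms decrease the same penalized entropy, so one argument gives termination, small conditioning sets and correctness. Second, after rounding, a conditional entropy is the minimum of finitely many expectations of bounded functions. The only result quoted is Hoeffding's inequality. The proof gives the full theorem, with a smaller sample size than originally stated.**

## I. Introduction

The graph of a Markov random field records which variables interact directly. A natural way to learn it is to grow the neighborhood of each node greedily, always adding the variable that most reduces the node's empirical conditional entropy [2]. When the graph has short cycles, this rule can select non-neighbors. Ray, Sanghavi and Shakkottai [1] gave three ways to repair it, called $RecGreedy$, $FbGreedy$ and $GreedyP$. Their main result [1, Theorem 3] says that each recovers the graph under a non-degeneracy condition, and bounds the number of samples needed.

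### A. Main Contributions

We give a simpler proof of that theorem, for the same algorithms and under the same assumption.

- *One potential* replaces the two step-counting lemmas and the three separate analyses of [1]. The exact and the sampled cases are handled together (Lemma 1).
- *One rounding step* reduces the concentration of conditional entropy to Hoeffding's inequality. We need no estimate of the distance between the true and empirical distributions, and no continuity theorem for entropy (Lemma 2).
- As a by-product, for an alphabet of size $m$, the exponent in the sample bound becomes $4\log m/(3\epsilon)$ for all three algorithms. The exponents stated in [1] are $2\log m/\epsilon$ and $4\log m/((1-\alpha)\epsilon)$.

### B. Related Work

The closest work is [1], which builds on Netrapalli et al. [2]. From [1] we keep the division into a deterministic and a probabilistic part. We also keep the observations that the last node of a greedy run is a neighbor, and that non-neighbors can be pruned once all neighbors are present. Our numbering and comparisons refer to the technical report. We have not been able to consult the later journal version.

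Growing and then pruning a candidate set goes back to the Markov blanket algorithms of Margaritis and Thrun [3] and Tsamardinos et al. [4]. Bresler [5] and Hamilton et al. [6] bound the size of such a set by an entropy decrement argument. They use a different test statistic and make no deletions while the set grows. Gao and Aragam [7] give finite-sample guarantees for a related search, using a minimax entropy estimator. These results do not concern the three algorithms studied here.

Both of our devices have precedents. Miller [8] proved that stepwise regression terminates by finding one objective for additions and deletions. Penalized conditional entropies serve as selection criteria in Csiszár and Talata [9] and in Takabatake and Akaho [10]. Uniform convergence of the log-loss over bounded or quantized predictors is classical in learning theory [11]–[13], and Xu et al. [14] estimate conditional entropies by viewing them as minimal log-losses. Our contribution is the short proof obtained by fitting these devices to the theorem of [1].

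Sections II–IV give the notation, the algorithms and the assumptions. Section V contains the descent argument and the theorem, and Section VI compares the proofs. The remaining proofs are in the Appendix.

## II. Brief Review: Graphical Models

Let $G=(V,E)$ have $p\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of $i$. Let $X=(X_i)_{i\in V}$ have distribution $P$ on $\mathcal X^V$, where $m=|\mathcal X|\ge 2$. We assume that $X$ is a Markov random field on $G$: given $X_{\mathcal N_i}$, the variable $X_i$ is independent of the remaining variables. The empirical distribution of $n\ge1$ independent samples is $\widehat P$, and $\widehat H$ denotes entropy under $\widehat P$. Logarithms are natural; another base only changes constants.

For a fixed node $i$ and $A\subseteq V\setminus\{i\}$, write
$$h(A)=H(X_i|X_A),\qquad \hat h(A)=\widehat H(X_i|X_A).$$
Both lie in $[0,\log m]$. The Markov property gives
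$$h(A)=h(\mathcal N_i)\qquad\text{whenever }\mathcal N_i\subseteq A. \tag{1}$$

**Hoeffding's inequality [15]:** If $\bar Z$ is the average of $n$ independent copies of a random variable $Z\in[0,b]$, then $\mathbb P(|\bar Z-\mathbb EZ|>t)\le2e^{-2nt^2/b^2}$ for every $t>0$.

## III. Greedy Algorithms

The algorithms of [1] treat each node $i$ separately and search within a given set $S_i\subseteq V\setminus\{i\}$. Define the *gain* of a node $j\notin A$ by
$$g(j|A)=\hat h(A)-\hat h(A\cup\{j\}).$$
A *forward step* at $A$ selects a node of $S_i\setminus A$ with the largest gain, and adds it to $A$ if that gain exceeds $\epsilon/2$. A *greedy run* repeats forward steps until one fails. Ties are broken arbitrarily, and a step with no candidate fails.

### A. Recursive Greedy Algorithm

$RecGreedy(\epsilon)$ starts with $B=\emptyset$ and performs a greedy run from $A=B$. If the run adds nothing, the algorithm returns $B$. Otherwise it puts the last node of the run into $B$ and starts a new run from $A=B$.

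### B. Forward-Backward Greedy Algorithm

$FbGreedy(\epsilon,\alpha)$, where $0<\alpha<1$, starts with $A=\emptyset$. Each round is a forward step followed by a *backward step*. The backward step selects $l\in A$ minimizing $g(l|A\setminus\{l\})$, and deletes $l$ if this value is below $\alpha\epsilon/2$. The algorithm returns $A$ after a round in which both steps fail.

### C. Greedy Algorithm with Pruning

$GreedyP(\epsilon)$ performs one greedy run from $A=\emptyset$. It then examines each $l\in A$ in turn, deletes it if $g(l|A\setminus\{l\})<\epsilon/2$, and returns what remains.

**Convention:** For $RecGreedy$ and $GreedyP$ we set $\alpha=1$. Every deletion test then has threshold $\alpha\epsilon/2$.

## IV. Sufficient Conditions for Markov Graph Recovery

### A. Non-degeneracy

**(A1)** The parameter $\epsilon>0$ is such that, for all $i\in V$, $A\subseteq V\setminus\{i\}$ and $j\in\mathcal N_i\setminus A$,
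$$h(A)-h(A\cup\{j\})>\epsilon. \tag{2}$$

### B. Super-Neighborhoods

As in [1, Theorem 3], the given sets $S_i$ are *super-neighborhoods*, meaning that $\mathcal N_i\subseteq S_i$. We need no bound on $|S_i|$ or on the degree. In particular, $S_i=V\setminus\{i\}$ is allowed.

## V. Main Result

We begin with the deterministic part of the argument.

**Lemma 1** *Assume (A1), fix $i$ with $\mathcal N_i\subseteq S_i$, and let $s=\lfloor 4\log m/(3\epsilon)\rfloor+1$. Each of the three algorithms halts and returns $\mathcal N_i$, provided that*
$$|\hat h(A)-h(A)|\le\alpha\epsilon/8\qquad\text{for all }A\subseteq S_i\text{ with }|A|\le s.$$

*Proof:* Let $A\subseteq S_i$ with $|A|<s$, and let $j\in S_i\setminus A$. By (2) and (1) respectively,
$$g(j|A)>3\epsilon/4\quad\text{if }j\in\mathcal N_i, \tag{3}$$
$$g(j|A)\le\alpha\epsilon/4\quad\text{if }\mathcal N_i\subseteq A. \tag{4}$$
Define the potential
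$$F(A)=\hat h(A)+\tfrac{3\epsilon}{4}|A|,$$
and call $A\subseteq S_i$ *good* if $F(A)\le\log m$. Since $\hat h\ge0$, a good set has $|A|<s$, so (3) and (4) apply to it and to its subsets. At a good set $A$, the algorithms therefore obey two rules.

- **(a)** *A forward step succeeds exactly when $\mathcal N_i\not\subseteq A$, and it then strictly decreases $F$.* If a neighbor is missing, the largest gain exceeds $3\epsilon/4$ by (3). If none is missing, every gain is below $\epsilon/2$ by (4).
- **(b)** *No neighbor passes the deletion test. If $\mathcal N_i\subseteq A$, every non-neighbor in $A$ passes it. Any deletion strictly decreases $F$.* The first two claims are (3) and (4) for $A\setminus\{l\}$. The third holds because a deletion raises $\hat h$ by less than $\epsilon/2$ and lowers the penalty by $3\epsilon/4$.

Thus a sequence of additions and deletions that starts at a good set visits only good sets and never repeats one. In particular, it is finite. Also, every subset of $\mathcal N_i$ is good: $\emptyset$ is good, and by (3) adding a neighbor to a good set decreases $F$. The three conclusions now follow.

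*RecGreedy.* By (a), a run from $B\subsetneq\mathcal N_i$ stops at the first set containing $\mathcal N_i$, so its last node lies in $\mathcal N_i\setminus B$. Hence $B$ grows by one neighbor per run until $B=\mathcal N_i$, and the next run adds nothing.

*FbGreedy.* In the last round both steps fail at the same good set $A$. Then $\mathcal N_i\subseteq A$ by (a), and so $A=\mathcal N_i$ by (b).

*GreedyP.* The run stops at a set containing $\mathcal N_i$ by (a). Pruning then deletes exactly the non-neighbors by (b). ■

The following theorem contains [1, Theorem 3], whose sample bounds are (6) and (7).

**Theorem 1** *Consider a Markov random field on $G$ that satisfies (A1), with given super-neighborhoods.*

*1) **Correctness (non-random):** When run with the true conditional entropies, all three algorithms recover $G$.*

*2) **Sample complexity:** Let $0<\delta<1$. Each algorithm recovers $G$ with probability greater than $1-\delta$ if*
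$$n\ \ge\ \Big\lceil\frac{16m}{\alpha\epsilon}\Big\rceil^{3}\,m^{1+4\log m/(3\epsilon)}\,\log\frac p\delta. \tag{5}$$
*In particular, for $RecGreedy(\epsilon)$ and $GreedyP(\epsilon)$ it suffices that*
$$n\ \ge\ C\,\frac{m^{2\log m/\epsilon}}{\epsilon^5}\log\frac p\delta, \tag{6}$$
*and for $FbGreedy(\epsilon,\alpha)$ it suffices that*
$$n\ \ge\ C\,\frac{m^{4\log m/((1-\alpha)\epsilon)}}{\epsilon^5(1-\alpha)\alpha^4}\log\frac p\delta. \tag{7}$$
*Here $C$ is an absolute constant for $\epsilon\le1$. For unrestricted $\epsilon$ it depends only on $m$.*

Part 1 is Lemma 1 with $\hat h=h$. Part 2 also uses the next lemma, which holds for every distribution $P$.

**Lemma 2** *Let $M\ge16$ and $s\ge1$ be integers, and let $0<\delta<1$. If $n\ge M^3m^s\log(p/\delta)$, then with probability greater than $1-\delta$,*
$$|\widehat H(X_i|X_A)-H(X_i|X_A)|\le 2m/M$$
*for all $i\in V$ and all $A\subseteq V\setminus\{i\}$ with $|A|\le s$.*

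The Appendix proves Lemma 2 by rounding conditional probabilities up to multiples of $1/M$. It then obtains Theorem 1 by choosing $M$.

## VI. Comparison of the Proofs

### A. The deterministic part

The proof in [1] counts greedy steps in one lemma and forward-backward steps in another (Lemmas 6 and 7 there). It analyzes each algorithm with exact entropies and again with samples, in two cases by induction on the loop counters.

Here no steps are counted. The inequality $F(A)\le\log m$ bounds the size of the current set, however many additions and deletions led to it. This is also why the factor $1/(1-\alpha)$, which comes from counting forward-backward rounds, is absent from (5).

### B. The probabilistic part

The proof in [1] estimates each cell probability, sums the errors to bound a total variation distance, and applies a quoted continuity theorem to two joint entropies (Lemmas 5 and 8 there). The resulting sample size contains the factor $m^{2(s+2)}$. With the values of $s$ used in [1], this gives twice the exponents stated in (6) and (7). Our argument establishes the stated exponents.

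Another standard route combines a bounded-differences estimate for the empirical entropy [16] with a separate bound on its bias [17]. Lemma 2 needs neither, because it only involves averages of independent bounded variables.

### C. The constant

The $\Omega$-notation in [1] suppresses factors depending on the alphabet. The following example, which is not used in the proof, shows that such dependence is unavoidable in (6) when $\epsilon$ is unrestricted.

Take two independent uniform variables and no edge, so that (A1) holds for every $\epsilon$. Let $S_1=\{2\}$, $n=m$, $\delta=1/2$ and $\epsilon=2\log m-18$, with $m$ large. The deficits $D_k=\log m-\widehat H(X_k)$ satisfy
$$0\le D_k\le m\sum_x\widehat P(X_k=x)^2-1,$$
so $\mathbb ED_k\le(m-1)/n<1$. Since $\widehat H(X_1,X_2)\le\log n$, the gain of node 2 at node 1 is at least $\log m-D_1-D_2$. By Markov's inequality this exceeds $\epsilon/2$ with probability at least $7/9$, and the algorithms then return a false neighbor. Yet for fixed $C$, the right side of (6) is $O(m/\log^5m)=o(n)$.

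## Appendix

### Lemma 2

*Proof:* A *table* for $(i,A)$ is an array of numbers $q(x|y)\in\{1/M,2/M,\dots,1\}$, indexed by $x\in\mathcal X$ and $y\in\mathcal X^A$, such that $\sum_xq(x|y)\le1+m/M$ for every $y$. Its *loss* under a distribution $Q$ is
$$\ell_Q(q)=\mathbb E_Q\log\frac1{q(X_i|X_A)}.$$
Write $H_Q$ for the conditional entropy of $X_i$ given $X_A$ under $Q$. We claim that
$$0\ \le\ H_Q-\min_q\ell_Q(q)\ \le\ m/M\qquad\text{for every }Q. \tag{8}$$
For the left inequality, round each $Q(x|y)$ up to the nearest positive multiple of $1/M$, taking $Q(\cdot|y)$ uniform if $Q(y)=0$. This gives a table with loss at most $H_Q$. For the right inequality, $\log u\le u-1$ shows that every table satisfies
$$H_Q-\ell_Q(q)=\mathbb E_Q\log\frac{q(X_i|X_A)}{Q(X_i|X_A)}\le\sum_{x,y}Q(y)\,q(x|y)-1\le\frac mM .$$

Apply (8) to $P$ and to $\widehat P$. It now suffices to show that $|\ell_{\widehat P}(q)-\ell_P(q)|\le m/M$ for all $(i,A,q)$, since the two minima then differ by at most $m/M$.

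Put $K=m^{s+1}$, so that $K\ge s+2$. There are at most $p^{s+1}\le p^K/2$ pairs $(i,A)$, each with at most $M^K$ tables. Each $\ell_{\widehat P}(q)$ is an average of $n$ independent copies of a variable in $[0,\log M]$ with mean $\ell_P(q)$. By Hoeffding's inequality and a union bound, the probability of failure is at most
$$(pM)^K\exp\Big(-\frac{2nm^2}{M^2\log^2M}\Big).$$
This is less than $\delta^K\le\delta$, because
$$\frac{2nm^2}{M^2\log^2M}\ \ge\ 2K\log M\,\log\frac p\delta\ >\ K\log\frac{pM}{\delta}.$$
The first inequality uses the bound on $n$, together with $m\ge2$ and $\log^3M\le2M$. The second uses $1/\log M+1/\log(p/\delta)<1/\log16+1/\log2<2$. ■

### Theorem 1

*Proof:* Part 1 is Lemma 1 with $\hat h=h$.

For Part 2, suppose first that $\epsilon\ge2\log m$. Then (A1) forces $G$ to have no edges, and no gain exceeds $\epsilon/2$. The output is therefore correct for every sample.

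Now let $\epsilon<2\log m$, and put $M=\lceil16m/(\alpha\epsilon)\rceil$. Since $\alpha\epsilon<m$, we have $16\le M\le17m/(\alpha\epsilon)$. Also $2m/M\le\alpha\epsilon/8$. Take $s$ as in Lemma 1. Under (5), Lemma 2 shows that with probability greater than $1-\delta$ the hypothesis of Lemma 1 holds at every node. On that event, $G$ is recovered.

It remains to compare the bounds. With $L=\log m/\epsilon$, the right side of (5) is at most
$$\Big(17^3\epsilon^2\,m^{4-2L/3}\Big)\cdot\frac{m^{2L}}{\alpha^3\epsilon^5}\log\frac p\delta .$$
Since $m^{4-2L/3}=e^{\epsilon L(4-2L/3)}\le e^{6\epsilon}$, the factor in parentheses is at most $17^3\epsilon^2e^{6\epsilon}$. This is bounded by an absolute constant when $\epsilon\le1$, and by a function of $m$ whenever $\epsilon<2\log m$. Taking $\alpha=1$ shows that (6) suffices. For $0<\alpha<1$ we have
$$\frac{m^{2L}}{\alpha^3}\le\frac{m^{4L/(1-\alpha)}}{(1-\alpha)\alpha^4},$$
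so (7) suffices as well. ■
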